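# The Transient Cost of Learning from the Total Backlog Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that learn to schedule a queueing network typically read every queue length and the outcome of every service. With this information, Freund, Lykouris and Weng showed that the transient cost of learning in queueing (TCLQ) is $\tilde O(1/\varepsilon)$, where $\varepsilon$ is the traffic slackness. Many operators have far less information. They can count the jobs inside the system, but cannot see where those jobs are.

We show that this one number suffices. A policy that sees only the total backlog, and knows neither the rates nor the topology, attains TCLQ $\tilde O(1/\varepsilon)$ on every network. If a job's route does not depend on which server serves it, as in multi-queue multi-server systems and standard multiclass networks, the bound is also polynomial in the size of the network and the policy is efficient. If the choice of server does affect the route, we prove that an exponential dependence on the size is unavoidable.

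## 1 Introduction

A hospital, a factory and a pipeline of cloud services are all queueing networks. Jobs pass through several stages, and a decision maker (DM) allocates scarce servers among them. The classical scheduling policies, MaxWeight and BackPressure [TE92], compare queue lengths across the network and weigh them by service and routing rates.

Recent work removes the need to know these rates. Freund, Lykouris and Weng [FLW23] evaluate a learning policy by its TCLQ, the largest excess of its time-averaged queue length over that of an informed policy. They prove that the best TCLQ scales as $1/\varepsilon$ up to logarithms. Their policy still observes the whole network, but an operator who does not know the rates often cannot see inside either. What is nearly always available is the *total backlog*, the number of entries minus the number of exits.

Two queues in series that share one worker show why this signal is hard to use. Work at the first queue never changes the total. An allocation that starves the first queue looks excellent for as long as the second queue has jobs to release. The outcome of an experiment thus depends on a hidden state that earlier experiments created.

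The DM cannot reset this state, because emptying the network is the very problem to be solved. The DM could run each experiment until the initial state is negligible. Each unsuccessful experiment would then multiply the backlog by a constant. With $K$ servers, even $K\ln(1/\varepsilon)$ experiments compound to a $K$-dependent power of $1/\varepsilon$. This leads to two questions:

*1. Does the $\tilde O(1/\varepsilon)$ cost of learning survive when only the total backlog is observed?*

*2. For which networks is the cost also polynomial in the size of the network?*

### 1.1 Our contribution

**A framework for learning from the backlog (Section 3).** The DM runs one randomized allocation of servers at a time. It abandons the allocation as soon as the backlog rises a fixed amount above a falling target line, so the costs of experiments add up instead of multiplying. The current backlog sets the slope of the line, and $\varepsilon$ need not be known.

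**An efficient algorithm for fixed routing (Theorem 1).** When routes do not depend on the server, we obtain TCLQ $\mathrm{poly}(K,\ln(1/\varepsilon))/\varepsilon$. The key observation is that the reciprocal of an experiment's duration is nearly a convex function of the allocation. The hidden state changes this function from one experiment to the next, but all these functions are minimized at the allocations we seek. This is enough to run the ellipsoid method.

**Near-optimal scaling for every network (Theorem 2).** When servers route jobs differently, convexity fails. An experiment then reveals the value of one of many rational functions, without revealing which one. Using Ramsey theory for semi-algebraic relations, we show that an optimistic search still ends after polylogarithmically many experiments. This gives TCLQ $\tilde O(1/\varepsilon)$ for every fixed $K$, and the exponent of $\varepsilon$ is optimal.

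**A lower bound for server-dependent routing (Theorem 3).** For general networks, every policy that sees only the backlog has worst-case TCLQ $2^{\Omega(K)}$ at slackness $1/K$, even if the topology is known. With full observation the cost is polynomial [FLW23]. Scheduling can therefore be learned from the backlog at polynomial cost, while routing cannot.

### 1.2 Related work

| Paper | Observations | TCLQ bound | Generality |
|---|---|---|---|
| [YSY23] | all queues and services | $\tilde O(1/\varepsilon^3)$ | multi-queue |
| [FLW23] | all queues, services and transitions | $\tilde O(1/\varepsilon)$ | networks |
| **This work** | total backlog | $\tilde O(1/\varepsilon)$ | networks |

*Table 1: Scaling in $\varepsilon$. The first bound is the translation given in [FLW23].*

Work on learning in queues covers stochastic environments [KSJS21, YSY23, FLW23], adversarial environments [HGH23, DH24] and zeroth-order policy search [WZY26]. Pedarsani, Walrand and Zhong [PWZ17] tune an allocation without estimating any rates. These policies all have access to the individual queues.

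Under partial observation, Liu, Liang and Modiano [LLM23] control a network using estimates of its hidden queue lengths. Chadaga and Modiano [CM26] balance load when only the selected server reports its backlog. The paper [Inf26] asks what the total population reveals about an uncontrolled Jackson network. We know of no earlier guarantee of the kind in Theorems 1 and 2 for a policy that sees only the total.

Several of our tools have known origins:

- The fluid formula in Lemma 1 comes from the bottleneck analysis of Jackson networks [GM84, CM91]. We prove the error bound that we need, which is uniform over all rates.
- Deriving cuts from a smoothed logarithm of the objective is an idea of Lee and Valiant [LV16].
- Gradient estimates from single random samples, which tolerate a changing objective, are used by Flaxman, Kalai and McMahan [FKM05].
- The last step of Lemma 8 is the eluder argument of Russo and Van Roy [RVR13].
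- Theorem 3 adapts the combination lock of reinforcement learning (see [KAL16]).

## 2 Model: queueing networks with backlog feedback

### 2.1 Model dynamics

We use the networks of [FLW23, Section 5]. There are $N$ queues and $K\ge2$ servers. Each server belongs to one queue, and $\mathcal B_n$ is the set of servers of queue $n$. In each period the DM selects a schedule from $\Sigma\subseteq\{0,1\}^K$. The set $\Sigma$ contains every singleton and is closed under deselecting servers.

A working server $k$ completes a job with probability $\mu_k$. The job then moves to queue $m$ with probability $p_{k,m}$, and leaves with the remaining probability. At the end of the period, queue $n$ receives one new job with probability $\lambda_n$. Arrival vectors are i.i.d. over time and may be correlated across queues. Services and transitions are independent of everything else. The network starts empty, $Q(t)$ is the vector of queue lengths, and $L(t)=\|Q(t)\|_1$ is the backlog.

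A DM who cannot see the queues may select servers that have no job, so a local rule is needed. Let $m_n=\max_{\sigma\in\Sigma}\sum_{k\in\mathcal B_n}\sigma_k$. The selected servers of queue $n$ work if $Q_n(t)\ge m_n$, and idle otherwise. When $m_n=1$, this just says that an empty queue is not served. The executed schedule is always feasible in the sense of [FLW23].

**Definition 1.** A *backlog policy* knows $K$ and $\Sigma$ and selects its schedule in period $t$ using only $L(1),\dots,L(t)$ and its own randomness. In particular, it does not know $N$ or the sets $\mathcal B_n$.

**Definition 2.** A network has *fixed routing* if all servers of the same queue have the same routing vector $p_k=(p_{k,m})_m$.

Fixed routing includes all multi-queue multi-server systems, where $p_k=0$. It also includes multiclass networks with Markovian routing and one queue per class, such as re-entrant lines.

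An *allocation* is a point of $X=\mathrm{conv}(\Sigma)$. To *run* $x\in X$ is to draw i.i.d. schedules with mean $x$. Let $R(x)$ be the $N\times N$ matrix whose $n$-th column is $\sum_{k\in\mathcal B_n}x_k\mu_k(e_n-p_k)$. Its off-diagonal entries are nonpositive and its column sums are nonnegative. Define
$$X_\delta=\{x\in X: R(x)\mathbf 1\ge\lambda+\delta\mathbf 1\}.$$

**Definition 3.** A network has *traffic slackness* at least $\varepsilon\in(0,1]$ if $X_\varepsilon\neq\emptyset$.

The slackness condition of [FLW23] implies this one. It forces every queue to have a server, so $N\le K$.

**Remark 1.** For fixed routing the local rule is immaterial. Theorem 1 holds, with the same proof, whichever of the selected servers work when $Q_n(t)<m_n$. Theorem 2 uses the rule as stated.

### 2.2 Objective: the transient cost of learning

Following [FLW23], let
$$\mathrm{TCLQ}(\pi)=\sup_{\pi'}\ \sup_{T\ge1}\ \frac1T\sum_{t=1}^T\mathbb E\big[L(t,\pi)-L(t,\pi')\big].$$
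Here $\pi'$ ranges over non-anticipatory policies that know all parameters and see all queues. Our upper bounds control the larger quantity $\sup_t\mathbb E[L(t,\pi)]$.

For $K\ge2^{14}$ and $\varepsilon\le1/4$, every policy has worst-case TCLQ at least $K/(2^{14}\varepsilon)$, already on a single fully observed queue [FLW23, Theorem 1]. The scaling $1/\varepsilon$ is therefore the best possible.

## 3 A framework for learning from the backlog

We first describe how the backlog evolves under one allocation $x$. Let $c_n(x)=\sum_{k\in\mathcal B_n}x_k\mu_k$. Consider a job that moves from queue $n$ according to the routing vector $\sum_{k\in\mathcal B_n}x_k\mu_kp_k/c_n(x)$. If $c_n(x)=0$, use the routing vector of any server of $n$.

For $S\subseteq[N]$, let $h^S_n(x)$ be the probability that this job, started at $n$, is ever in $S$. First-step analysis gives
$$h^S_n=1\text{ and }(R^\top h^S)_n\in[0,c_n]\ \text{ for }n\in S,\qquad (R^\top h^S)_n=0\ \text{ for }n\notin S.\tag{1}$$
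Define
$$G_S(x)=\langle h^S(x),\lambda-R(x)\mathbf 1\rangle,\qquad F_{q,x}(t)=\max_{S\subseteq[N]}\big\{\langle h^S(x),q\rangle+t\,G_S(x)\big\}.$$
Informally, $G_S$ is the growth rate of the backlog when the queues in $S$ are saturated and the others pass on whatever they receive. From (1),
$$|G_S(x)|\le K,\qquad\text{and}\qquad G_S(x)\le-\delta\ \text{ if }x\in X_\delta,\ S\ne\emptyset.\tag{2}$$

**Lemma 1.** Run $x$ from state $q$, counting time from $0$. Let $\tau\ge1$ and $B\ge3$. With probability at least $1-2KB^{-11}$,
$$|L(t)-F_{q,x}(t)|\le14K^2\sqrt{\tau\ln B}\qquad\text{for all integers }0\le t\le\tau .$$

Our policy works in stages, each of which tries to remove a quarter of the backlog. It calls a *search*, a routine that proposes allocations. A search comes with an integer budget $J=J(B)\ge1$ and an accuracy $\eta=\eta(B)\le1/20$.

> **Algorithm 1: Drain.** Repeat the following stage forever.
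>
> 1. Let $B$ be the current backlog. If $B\ge3$, set
> $$\delta=\frac{2^{16}K^4J^2\ln B}{\eta^2B},\qquad b=\frac B{16J},\qquad\tau=\Big\lceil\frac B{2\delta}\Big\rceil .$$
> If $B<3$ or $\delta>1$, the stage is *idle*. Go to Step 5.
> 2. Start the search afresh. For each allocation $x$ it proposes, perform a *trial*: run $x$, count time from $0$, and monitor $\hat\Phi(t)=L(t)-L(0)+\delta t$.
> 3. If $L(t)\le3B/4$, the stage ends and *succeeds*. Otherwise, if $\hat\Phi(t)\ge b$, the trial ends in an *alarm* and its path is reported to the search.
> 4. The stage ends and *fails* after $J$ alarms, or if the search stops.
> 5. If the stage performed no trial, select the empty schedule for one period.

For a trial that starts in state $q$, let $\Phi(t)=F_{q,x}(t)-\|q\|_1+\delta t$ for real $t\ge0$. This function is convex and $\Phi(0)=0$. The trial is *accurate* if $|\hat\Phi(t)-\Phi(t)|\le\eta b$ in each of its periods.

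**Lemma 2.** In a stage that is not idle, the following hold.

1. We have $B/\delta\le B^2$, and $\hat\Phi$ rises by at most $K+1\le\eta b$ per period. Each trial lasts at most $\tau\le0.55B/\delta$ periods. The stage lasts at most $B^2$ periods, and its backlog never exceeds $9B/8$.
2. Given the past, all trials of the stage are accurate with probability at least $1-B^{-9}$.
3. If $2\delta\le\varepsilon$, then $X_\delta$ contains an axis-parallel cube of side greater than $2\sqrt K/B$.

The next lemma reduces both of our upper bounds to showing that stages with a large backlog rarely fail.

**Lemma 3.** Let $B^\star\ge8K$. Suppose that every stage with $B\ge B^\star$ is not idle and, given the past, fails with probability at most $B^{-8}$. Then $\mathbb E[L(t)]\le2B^\star+1$ for every $t$.

### 3.1 The backlog under one allocation (Lemma 1)

*Proof of Lemma 1.* Write $R=R(x)$. Given the past, the mean of $Q(s+1)-Q(s)$ is $\lambda-Ra(s)$. Here $a(s)\in[0,1]^N$, and $a_n(s)=1$ whenever $Q_n(s)\ge m_n$. With $U(t)=\sum_{s<t}a(s)$,
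$$Q(t)=q+t\lambda-RU(t)+M(t),$$
where $M$ is a martingale. Each increment of $M_n$ lies, given the past, in an interval of length $2K+1\le2.5K$. Let $y=6K\sqrt{\tau\ln B}$. By Fact 1, with probability at least $1-2KB^{-11}$ we have $|M_n(s)|\le y$ for all $n$ and all $s\le\tau$. Assume this event and fix $1\le t\le\tau$.

*Lower bound.* For any $S$, we have $h^S\in[0,1]^N$, $R^\top h^S\ge0$ and $U(t)\le t\mathbf 1$. Hence
$$L(t)\ge\langle h^S,Q(t)\rangle\ge\langle h^S,q\rangle+tG_S(x)-Ky .$$

*Upper bound.* Let $u$ maximize $\mathbf 1^\top u$ over all $u\in[0,t]^N$ for which $z=q+t\lambda-Ru\ge0$. The choice $u=0$ is feasible. Let $S=\{n:z_n>0\}$. Increasing $u_n$ decreases no coordinate of $z$ other than $z_n$, so $u_n=t$ for $n\in S$. By (1),
$$\mathbf 1^\top z=\langle h^S,z\rangle=\langle h^S,q\rangle+tG_S(x)\le F_{q,x}(t).$$

For $s\le t$, put $z(s)=(1-s/t)q+(s/t)z\ge0$ and $Y(s)=su/t-U(s)$. Then
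$$Q(s)=z(s)+RY(s)+M(s).$$
Let $V_n=\max_{s\le t}Y_n(s)\ge0$. We claim that $(RV)_n\le2K+y$ for every $n$.

If $V_n=0$, then $(RV)_n\le0$. Otherwise, let $s\ge1$ be the first time at which $Y_n(s)=V_n$. Since $Y_n$ increased in the last step, $a_n(s-1)<1$. Thus $Q_n(s-1)\le K-1$ and $Q_n(s)\le2K$. The off-diagonal entries of $R$ are nonpositive, so
$$(RV)_n\le(RY(s))_n=Q_n(s)-z_n(s)-M_n(s)\le2K+y .$$

Finally, the column sums of $R$ are nonnegative and $Y(t)\le V$. Therefore
$$L(t)\le\mathbf 1^\top z+\mathbf 1^\top RV+Ky\le F_{q,x}(t)+2K^2+2Ky,$$
and $2K^2+2Ky\le14K^2\sqrt{\tau\ln B}$. ∎

### 3.2 Properties of a stage (Lemma 2)

*Proof of Lemma 2.* (1) Since $\delta\le1$, we have $B\ge\delta B\ge2^{16}K^4J^2$. This gives $\tau\le0.55B/\delta$ and $JB/\delta\le B^2$. The definition of $\delta$ can be rewritten as
$$\eta b=16K^2\sqrt{(B/\delta)\ln B},\tag{3}$$
so $\eta b\ge K+1$. At most $K$ jobs arrive per period, so $\hat\Phi$ rises by at most $K+1$ per period. A trial therefore raises the backlog by at most $2b$, and the backlog is at most $B+2Jb=9B/8$. If a trial reaches time $\tau$ without an alarm, then $L(\tau)<9B/8+b-B/2<3B/4$ and the stage ends. The stage thus lasts at most $J\tau\le B^2$ periods.

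(2) By Lemma 1 and (3), each trial is inaccurate with conditional probability at most $2KB^{-11}$. There are at most $J$ trials, and $2KJ\le B^2$.

(3) Take $x^\star\in X_\varepsilon$ and $s=\delta/(K+2)$. Every $x\in X$ satisfies $R(x)\mathbf 1-\lambda\ge-(K+1)\mathbf 1$. Hence $(1-s)x^\star+sX\subseteq X_{\varepsilon-\delta}\subseteq X_\delta$. The set $X$ contains $[0,1/K]^K$, and $s/K>2\sqrt K/B$ because $\delta\ge2^{16}K^4/B$. ∎

### 3.3 Queue length bound across stages (Lemma 3)

*Proof of Lemma 3.* During any stage, including at its end, the backlog is at most $\frac98\max(B,B^\star)$. Suppose that $L(t)>2B^\star$. Then the stage containing $t$ started above $\frac98B^\star$.

A stage that starts above $\frac98B^\star$ has a predecessor that started above $B^\star$. If this predecessor succeeded, it started higher than its successor. Going back in time, we therefore reach a failed stage that started at some time $s<t$ with backlog $B\ge B^\star$. All stages strictly between it and the current one succeeded.

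The stages after the failed one start with backlogs at most $\frac98B(3/4)^i$, for $i=0,1,\dots$. Hence
$$L(t)\le2B,\qquad t-s\le B^2\Big(1+\frac{81}{64}\cdot\frac{16}7\Big)\le4B^2 .$$
Summing over the possible starting times $s$ and using the failure probability,
$$\mathbb E\big[L(t)\mathbb 1\{L(t)>2B^\star\}\big]\le\sum_{s<t}\ \sup\big\{2B^{-7}:B\ge16,\ 4B^2\ge t-s\big\}\le\sum_{s<t}\frac{32}{16^3(t-s)^2}\le1 .\qquad∎$$

## 4 Polynomial transient cost of learning for fixed routing

### 4.1 Algorithm and main results

The search maintains an ellipsoid that contains $X_\delta$. It runs trials in a small cube at the center of the ellipsoid and uses their durations to find a cut. Its parameters are
$$\Lambda=2\ln B,\qquad\rho=24K^3\Lambda,\qquad\kappa=\frac1{10K\rho},\qquad\eta=\frac\kappa{8K},$$
$$J_1=\Big\lceil\frac{320K^2\Lambda^3}{\kappa^2}\Big\rceil,\qquad J_2=\lceil8K(K+1)\ln B\rceil,\qquad J=J_1J_2 .$$

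Let $\nu$ be the following distribution on the cube $[-1,1]^K$. Draw $z$ uniformly, and with probability $1/2$ replace a uniformly chosen coordinate by a uniform sign. With the convention $z_0=1$, define for $1\le i\le K$ and $0\le j\le K$
$$\psi_{ij}(z)=\begin{cases}2Kz_iz_j&\text{if }|z_i|=1,\\-2\cdot\mathbb 1\{i=j\}&\text{if }z\text{ is in the interior of the cube},\\0&\text{otherwise.}\end{cases}$$

> **Algorithm 2: Cut.** Start with the ball of radius $\sqrt K$ around the origin, and perform $J_2$ rounds.
>
> 1. Choose affine coordinates $z$ in which the current ellipsoid is $\{\|z\|_2\le\rho\}$.
> 2. If one of the points $z=\pm Ke_j$ lies outside $X$, find $a\ne0$ with $\langle a,z'\rangle\ge\langle a,z\rangle$ for all $z'$ in $X$. Go to Step 5.
> 3. Otherwise the cube $[-1,1]^K$ lies in $X$. Perform $J_1$ trials at fresh samples $z\sim\nu$. Let $\hat g^j_i$ be the average of $\psi_{ij}(z)\ln t_a$, where $t_a$ is the time of the alarm.
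> 4. If $\sum_{j=1}^K\hat g^j_j\ge-1/2$, let $a=\hat g^0$. Otherwise pick $j$ with $\hat g^j_j<-1/(2K)$, and let $a$ be the longer of the vectors $\hat g^0\pm\hat g^j$. If $a=0$, stop.
> 5. Cut the ellipsoid with the half-space $\langle a,z\rangle\ge-\rho\|a\|_2/(2K)$, and replace it as in Fact 2.

**Theorem 1.** There is an absolute constant $C$ with the following property. On every network with fixed routing and traffic slackness at least $\varepsilon$, Drain with the search Cut satisfies
$$\mathrm{TCLQ}\le\sup_t\mathbb E[L(t)]\le\frac{C\,K^{38}\ln^{15}(K/\varepsilon)}{\varepsilon}.$$

**Remark 2.** We have not optimized the exponents. Between trials, the policy uses $\mathrm{poly}(K,\ln B)$ real arithmetic operations and calls to two routines. One separates a point from $X$, and the other writes a point of $X$ as a mixture of schedules. Both reduce in polynomial time to finding a maximum-weight schedule [GLS88], the oracle that MaxWeight itself requires.

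The proof rests on two lemmas. Let $\bar\tau=3B/(4\delta)$. For a trial of $x$ from state $q$, define its idealized duration and the logarithm of that duration by
$$T_q(x)=\max\{t\in[0,\bar\tau]:\Phi(t)\le b\},\qquad\ell_q(x)=\ln T_q(x).$$
The first lemma says that moving toward $X_\delta$ increases $\ell_q$ at rate at least one until it reaches its cap, whatever the hidden state is.

**Lemma 4.** Assume fixed routing and $\|q\|_1\ge3B/4$.

1. The function $\ell_q$ is Lipschitz on $X$ and takes values in $[0,\Lambda]$.
2. If $\ell_q$ is differentiable at $x$ and $x^\circ\in X_\delta$, then $\langle\nabla\ell_q(x),x^\circ-x\rangle\ge\mathbb 1\{T_q(x)<\bar\tau\}$.
3. If an accurate trial ends in an alarm at time $t_a$, then $|\ell_q(x)-\ln t_a|\le2\eta$ and $T_q(x)<\bar\tau$.

**Lemma 5.** Assume fixed routing and $2\delta\le\varepsilon$. With conditional probability at least $1-B^{-8}$, every vector $a$ computed in the stage is nonzero and its half-space contains $X_\delta$.

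*Proof of Theorem 1.* Consider a stage with $2\delta\le\varepsilon$ in which the event of Lemma 5 holds. If the stage fails, then all $J_2$ rounds produce a cut, and the final ellipsoid contains $X_\delta$. By Fact 2, its volume is at most
$$(2\sqrt K)^Ke^{-J_2/(8K+8)}\le(2\sqrt K/B)^K .$$
This contradicts Lemma 2(3). The stage therefore fails with probability at most $B^{-8}$.

We have $J=O(K^{12}\ln^6B)$ and $1/\eta=O(K^5\ln B)$, so $\delta=O(K^{38}\ln^{15}B/B)$. Thus $2\delta\le\varepsilon$ for all $B$ above a threshold $B^\star=O(K^{38}\ln^{15}(K/\varepsilon)/\varepsilon)$. Lemma 3 completes the proof. ∎

### 4.2 The duration of a trial (Lemma 4)

*Proof of Lemma 4.* With fixed routing, $h^S$ does not depend on $x$, so $G_S$ is affine. The inequality $\Phi(t)\le b$ holds exactly when
$$t\,(G_S(x)+\delta)\le b+\|q\|_1-\langle h^S,q\rangle\qquad\text{for all }S .$$
Each right-hand side is at least $b$. For $S=\emptyset$, the inequality follows from $t\le\bar\tau$ and $\|q\|_1\ge3B/4$. Hence
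$$\frac1{T_q(x)}=\max\Big\{\frac1{\bar\tau},\ \phi(x)\Big\},\qquad\phi(x)=\max_{S\ne\emptyset}\frac{G_S(x)+\delta}{b+\|q\|_1-\langle h^S,q\rangle}.$$

(1) The function $\phi$ is convex and piecewise affine, and $\phi\le(K+1)/b\le1$. So $\ell_q$ is Lipschitz and $1\le T_q\le\bar\tau\le B^2$.

(2) By (2), $\phi(x^\circ)\le0$. Convexity gives $\phi(x+s(x^\circ-x))\le(1-s)\phi(x)$ for $s\in(0,1)$. Therefore
$$T_q(x+s(x^\circ-x))\ge\min\{\bar\tau,\ T_q(x)/(1-s)\}.$$
Take logarithms and let $s\downarrow0$.

(3) At the alarm, $b\le\hat\Phi(t_a)\le(1+\eta)b$. Accuracy gives $(1-\eta)b\le\Phi(t_a)\le(1+2\eta)b$. Since $\Phi(t)/t$ is nondecreasing,
$$\frac{t_a}{1+2\eta}\le T_q(x)\le\frac{t_a}{1-\eta}\le\frac{0.55B}{0.95\,\delta}<\bar\tau .\qquad∎$$

### 4.3 Validity of the cuts (Lemma 5)

*Proof of Lemma 5.* We work in the coordinates $z$ of the current round. Let $\mathbb E_u$ denote expectation under the uniform distribution on the cube. For a Lipschitz function $f$ and a polynomial $\omega$, integration by parts gives
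$$\mathbb E_u[\omega\,\partial_if]=\tfrac12\mathbb E_u[\omega f\mid z_i=1]-\tfrac12\mathbb E_u[\omega f\mid z_i=-1]-\mathbb E_u[f\,\partial_i\omega].\tag{4}$$
Under $\nu$, each face has mass $1/(4K)$ and the interior has mass $1/2$. So (4) yields $\mathbb E_u[z_j\partial_if]=\mathbb E_\nu[\psi_{ij}f]$.

*Concentration.* Let $q_1,\dots,q_{J_1}$ be the hidden states at the starts of the trials in a round. Each has backlog at least $3B/4$. Define
$$\bar\ell=\frac1{J_1}\sum_p\ell_{q_p},\qquad\bar\chi=\frac1{J_1}\sum_p\mathbb 1\{T_{q_p}<\bar\tau\},\qquad g^j=\mathbb E_u[z_j\nabla\bar\ell\,].$$
The sample $z^p$ of trial $p$ is independent of the past, including $q_p$. Hence the quantities
$$\psi_{ij}(z^p)\,\ell_{q_p}(z^p)-\mathbb E_\nu[\psi_{ij}\ell_{q_p}]\qquad\text{and}\qquad\mathbb 1\{T_{q_p}(z^p)<\bar\tau\}-\nu(T_{q_p}<\bar\tau)$$
are martingale differences with range at most $4K\Lambda$. We set them to zero after the stage ends.

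By Fact 1, each of their averages exceeds $\kappa/2$ in absolute value with probability at most $2B^{-20}$. The stage has at most $2K^2J\le B$ such averages. Together with Lemma 2(2), with probability at least $1-B^{-8}$ no average exceeds $\kappa/2$ and all trials are accurate. Assume this event.

Consider a round whose $J_1$ trials all end in alarms. By Lemma 4(3), replacing $\ln t_a$ with $\ell_{q_p}(z^p)$ changes $\hat g^j_i$ by at most $4K\eta=\kappa/2$. Also, every sampled indicator equals one, so $\mathbb E_\nu[1-\bar\chi]\le\kappa/2\le1/8$. Half of the mass of $\nu$ is uniform on the cube. Thus
$$|\hat g^j_i-g^j_i|\le\kappa\quad\text{for all }i,j,\qquad\mathbb E_u[\bar\chi]\ge3/4 .$$

*The cuts.* Let $z^\circ$ be a point of $X_\delta$, which is nonempty. By induction on the rounds, $\|z^\circ\|_2\le\rho$. A cut from Step 2 is valid because $\langle a,z^\circ\rangle\ge-K\|a\|_2$ and $K\le\rho/(2K)$. For Step 4, Lemma 4(2) gives
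$$\langle\nabla\bar\ell(z),z^\circ\rangle\ge\langle\nabla\bar\ell(z),z\rangle+\bar\chi(z)\qquad\text{for almost every }z\text{ in the cube.}\tag{5}$$

Suppose first that $\sum_j\hat g^j_j\ge-1/2$. Integrating (5) gives $\langle g^0,z^\circ\rangle\ge\sum_jg^j_j+3/4$. Therefore
$$\langle a,z^\circ\rangle\ge\tfrac34-\tfrac12-K\kappa-\sqrt K\kappa\rho>0,$$
so $a\ne0$ and the cut is valid.

In the other case, $\|a\|_2\ge\|\hat g^j\|_2\ge1/(2K)$. Multiply (5) by the nonnegative weight $1\pm z_j$ and integrate:
$$\langle g^0\pm g^j,z^\circ\rangle\ge\sum_{i=1}^K\mathbb E_u\big[(1\pm z_j)z_i\,\partial_i\bar\ell\,\big]\ge-5K\Lambda .$$
The last step applies (4) with $\omega=(1\pm z_j)z_i$, for which $|\omega|\le2$ and $|\partial_i\omega|\le3$. The estimation error contributes at most $2\sqrt K\kappa\rho\le1$. Hence
$$\langle a,z^\circ\rangle\ge-6K\Lambda\ge-12K^2\Lambda\|a\|_2=-\rho\|a\|_2/(2K).\qquad∎$$

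## 5 Near-optimal transient cost of learning for general networks

### 5.1 Algorithm and main results

In a general network the allocation also determines how each queue splits its output. The functions $G_S$ are then rational and need not be convex. The search now uses each trial to measure one of them. Its parameters are
$$\alpha=\frac1{\ln B},\qquad r=\lceil5\ln^2B\rceil,\qquad\eta=\frac\alpha{4r},\qquad J=\lceil(\ln B)^{C_1}\rceil,$$
where $C_1=C_1(K)$ is given by Lemma 8.

For a trial that ends in an alarm, let $t_i$ be the first time at which $\hat\Phi\ge ib/r$, for $1\le i\le r$. Put $\Delta_i=t_{i+1}-t_i$. By Lemma 2(1), $1\le\Delta_i\le B^2$. Since $(1+\alpha)^{r-2}>B^2$, some $i\le r-2$ satisfies $\Delta_i\le(1+\alpha)\Delta_{i+1}$. For the first such $i$, call
$$v=\frac b{r\Delta_i}$$
the *reading* of the trial. Because $b/r\ge\eta b\ge1$, we have $v\ge B^{-2}$.

A *candidate* is any network $\theta$ with $K$ servers and schedule set $\Sigma$. We write $G^\theta_S$ and $X_\delta^\theta$ for its quantities. A candidate *explains* the pair $(x,v)$ if
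$$|G^\theta_S(x)+\delta-v|\le3\alpha v\qquad\text{for some }S\ne\emptyset.\tag{6}$$

> **Algorithm 3: Explain.** For $i=1,\dots,J$:
>
> 1. Find a candidate $\theta_i$ that explains $(x_j,v_j)$ for all $j<i$, together with an allocation $x_i\in X^{\theta_i}_\delta$ whose coordinates are all at least $1/B$. If there is no such pair, stop.
> 2. Perform a trial of $x_i$ and record its reading $v_i$.

**Theorem 2.** For every $K$ there is a constant $C_K$ with the following property. On every network with $K$ servers and traffic slackness at least $\varepsilon$, Drain with the search Explain satisfies
$$\mathrm{TCLQ}\le\sup_t\mathbb E[L(t)]\le\frac{C_K\,(1+\ln(1/\varepsilon))^{C_K}}{\varepsilon}.$$

The bound is uniform over all rates and topologies. However, $C_K$ is large, and we do not claim that Explain is computationally efficient. The next result shows that no bound of the form in Theorem 1 can hold for general networks.

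**Theorem 3.** Let $K=6H$ with $H\ge2$. There is a family of networks with $K$ servers and traffic slackness at least $1/K$, differing only in their service rates, with the following property. Every backlog policy has $\mathrm{TCLQ}\ge2^{K/6-5}-K$ on some member of the family.

Theorem 2 follows from three lemmas.

**Lemma 6.** If an accurate trial of $x$ ends in an alarm with reading $v$, then the true network explains $(x,v)$.

**Lemma 7.** Consider a network with $X_\delta\ne\emptyset$ and a set $S\ne\emptyset$. There are polynomials $P$ and $D$ in $x$, of degree at most $K$, such that $G_S(x)+\delta=P(x)/D(x)$ whenever all coordinates of $x$ are positive. The polynomial $D$ is nonzero and has nonnegative coefficients.

**Lemma 8.** There are constants $C_1(K)$ and $B_0(K)$ such that, for $B\ge B_0(K)$, Explain cannot record $J$ readings.

*Proof of Theorem 2.* Consider a stage with $B\ge B_0(K)$ and $2\delta\le\varepsilon$ in which all trials are accurate. By Lemma 6, the true network explains every reading. By Lemma 2(3), it has an allocation in $X_\delta$ with all coordinates at least $1/B$. So Step 1 never stops the search. By Lemma 8 there are fewer than $J$ alarms, and the stage succeeds.

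The failure probability is thus at most $B^{-9}$, by Lemma 2(2). Since $\delta=O(K^4(\ln B)^{2C_1+7}/B)$, Lemma 3 applies with a threshold $B^\star$ of the claimed order. ∎

### 5.2 What a trial measures (Lemmas 6 and 7)

*Proof of Lemma 6.* We have $ib/r\le\hat\Phi(t_i)\le ib/r+\eta b$ for each $i$. By accuracy, $\Phi(t_{i+1})-\Phi(t_i)$ is within $3\eta b\le\alpha b/r$ of $b/r$.

Take the index $i$ that defines the reading, and let $S$ attain the maximum in $F_{q,x}(t_{i+1})$. This set is nonempty because $F_{q,x}(t_{i+1})\ge3B/4-\eta b>0$. The number $G_S(x)+\delta$ is a subgradient of the convex function $\Phi$ at $t_{i+1}$. It therefore lies between the slopes of the two adjacent chords:
$$(1-\alpha)v\le G_S(x)+\delta\le\frac{(1+\alpha)b}{r\Delta_{i+1}}\le(1+\alpha)^2v\le(1+3\alpha)v .\qquad∎$$

*Proof of Lemma 7.* Let $D(x)$ be the principal minor of $R(x)$ indexed by the complement of $S$, with $D=1$ if $S=[N]$. Expand $D$ by multilinearity in the columns. Each coefficient is the determinant of a matrix with nonpositive off-diagonal entries and nonnegative column sums. Such a determinant is nonnegative, by diagonal dominance.

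At a point of $X_\delta$, the submatrix has positive row sums. It is then strictly diagonally dominant with positive diagonal, so $D$ is positive there. Hence $D$ is a nonzero polynomial, and $D(x)>0$ whenever $x>0$.

Apply Cramer's rule to the equations $(R^\top h^S)_n=0$ for $n\notin S$. It shows that each $D(x)h^S_n(x)$ is a polynomial of degree at most $K-1$. So $P=D\cdot(G_S+\delta)$ is a polynomial of degree at most $K$. ∎

### 5.3 The number of trials (Lemma 8)

If every candidate explained every reading with the same set $S$, linear algebra would bound the number of trials by $O(\ln B)$ for fixed $K$. The difficulty is that $S$ varies with both the candidate and the reading. The ordinary Ramsey theorem removes this variation at an exponential loss, which would give only a power of $B$. Because (6) is a polynomial condition, the loss is polynomial instead.

*Proof of Lemma 8.* Suppose that $(\theta_i,x_i,v_i)$ is recorded for $i=1,\dots,J$. Throughout the proof, $B$ is large in terms of $K$.

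*Step 1: comparable allocations.* All coordinates of the $x_i$ lie in $[1/B,1]$. By the pigeonhole principle, pass to a subsequence of length at least $J/(K(1+\log_2B)^K)$ with two properties. Its candidates have the same number of queues, and any two of its allocations agree in each coordinate up to a factor of $2$.

*Step 2: a common set $S$.* Let $P_{i,S}$ and $D_{i,S}$ be the polynomials of Lemma 7 for $\theta_i$. Encode index $i$ by the vector that lists $x_i$, $v_i$ and the coefficients of all these polynomials. The dimension of this vector is bounded in terms of $K$. For each nonempty $S$, consider the relation on pairs $j<i$ given by
$$|P_{i,S}(x_j)-v_jD_{i,S}(x_j)|\le3\alpha\,v_jD_{i,S}(x_j).\tag{7}$$
It consists of two polynomial inequalities of degree at most $K+2$. By (6), every pair $j<i$ satisfies (7) for some $S$.

Apply Fact 3 once for each $S$. We obtain a subsequence on which each relation holds for all pairs or for none. Its length is at least
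$$\Big(\frac J{K(1+\log_2B)^K}\Big)^{c}$$
for some $c=c(K)>0$. Choose $C_1$ so that this is at least $\ln^2B$. On this subsequence, one set $S$ satisfies (7) for all pairs. Fix that set and drop it from the notation.

Put $d=2\cdot4^K$. Keep the first $m=\lceil10d\ln B\rceil$ indices and relabel them $1,\dots,m$.

*Step 3: a low-rank matrix.* The polynomial $D_i$ has nonnegative coefficients and degree at most $K$. By Step 1, we can rescale $(P_i,D_i)$ so that $1\le D_i(x_j)\le2^K$ for all $j$. Define
$$W_{ij}=D_i(x_j)-\frac{P_i(x_j)}{v_j}=D_i(x_j)\Big(1-\frac{G_S^{\theta_i}(x_j)+\delta}{v_j}\Big).$$
Polynomials of degree at most $K$ in $K$ variables form a space of dimension at most $4^K$. So $W$ has rank at most $d$. Its entries satisfy:

- $W_{ii}\ge1$, by (2) and $x_i\in X_\delta^{\theta_i}$;
- $|W_{ij}|\le3\cdot2^K\alpha$ for $j<i$, by (7);
- $|W_{ij}|\le2^K(1+(K+1)B^2)\le B^3$ for all $i,j$, by (2) and $v_j\ge B^{-2}$.

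*Step 4: a determinant argument.* Choose rows of $W$ that form a basis of its row space with maximal volume. By Cramer's rule, every row is a combination of them with coefficients in $[-1,1]$. Hence $W_{ij}=\langle w_i,f_j\rangle$ for vectors in $\mathbb R^d$ with $\|w_i\|_\infty\le1$ and $\|f_j\|_\infty\le B^3$.

Let $A_i=I/(4d)+\sum_{j<i}f_jf_j^\top$. Since $m\alpha^2\to0$ as $B\to\infty$,
$$w_i^\top A_iw_i\le\tfrac14+9\cdot4^Km\alpha^2\le\tfrac12 .$$
By Cauchy–Schwarz and $W_{ii}\ge1$, we get $f_i^\top A_i^{-1}f_i\ge2$. Thus $\det A_{i+1}\ge3\det A_i$. Bounding the last determinant through its trace gives
$$B^{10d}\le3^m\le\frac{\det A_{m+1}}{\det A_1}\le(1+4dmB^6)^d\le B^{7d},$$
a contradiction. ∎

### 5.4 Proof of the lower bound (Theorem 3)

*Proof of Theorem 3.* The networks are indexed by $s\in\{0,1\}^H$ and have $H$ layers. Each layer has a hub queue and two side queues, labeled $0$ and $1$.

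- The hub has two servers, one leading to each side queue.
- Each side queue has a return server, which leads to the first hub.
- Each side queue also has a forward server, which leads to the next hub or, in the last layer, out of the network.

All service rates are $1$, except that in layer $h$ the forward server of side queue $1-s_h$ has rate $0$. A schedule selects at most one server per queue. Jobs arrive only at the first hub, at rate $1/2$. Call the path through side queues $s_1,\dots,s_H$ the open path.

*Slackness.* Add input at rate $1/K$ to each of the $3H$ queues. Return the input of the other side queues to the first hub, and send everything along the open path. No queue carries more than $1/2+3H/K=1$. These flows form a point of $X_{1/K}$.

*The informed policy.* A policy that always serves the open path holds at most one job in each of its $2H$ queues.

*A backlog policy.* Let $s$ be uniform and $T=2^{H-2}$. Condition on the arrivals and on the policy's randomness. Consider the schedules that the policy would select if no job ever departed. This sequence does not depend on $s$, and the policy follows it up to and including the first departure.

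Run this sequence in a modified network whose first hub never runs out of jobs. By induction on time, every queue is at least as long as in the original network under the same sequence. So each departure in the original network also occurs in the modified one.

In the modified network, the numbers of jobs that enter the two side queues of layer $h$ by time $T$ depend only on $s_1,\dots,s_{h-1}$. Only jobs in side queue $s_h$ can advance. Each layer therefore at least halves the expected number of jobs that get through. At most $T$ jobs leave the first hub, so a departure occurs by time $T$ with probability at most $T2^{-H}=1/4$.

This holds for every arrival sequence, so $\mathbb E[L(t)]\ge\frac34\cdot\frac{t-1}2$ for $t\le T$. For some $s$, the expected time-averaged backlog up to $T$ is then at least $(T-1)/8$. Subtracting $2H$ gives $\mathrm{TCLQ}\ge2^{H-5}-1-2H\ge2^{K/6-5}-K$. ∎

## 6 Conclusions

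Queue lengths, service outcomes and job transitions are not needed for the optimal $\tilde O(1/\varepsilon)$ transient cost of learning. The total number of jobs is enough on every network. Internal observations matter for the dependence on network size. Without them, that dependence remains polynomial under fixed routing and becomes at least exponential when the DM's choices also steer the jobs.

Three questions remain open. The power of $K$ in Theorem 1 is far from the linear lower bound. We do not know whether the power of the logarithm in Theorem 2 must grow with $K$. Finally, our policy uses the backlog to set its own accuracy, so it does not cover a DM who can count only departures.

## A Some useful known results

**Fact 1 (Azuma–Hoeffding, maximal form).** Let $M$ be a martingale with $M(0)=0$. Suppose that each increment lies, given the past, in an interval of length $c$. Then $\Pr\{\max_{s\le n}|M(s)|\ge y\}\le2\exp(-2y^2/(nc^2))$.

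**Fact 2 (shallow cuts [BGT81, GLS88]).** Let $K\ge2$ and $a\ne0$. The set $\{z\in\mathbb R^K:\|z\|_2\le\rho,\ \langle a,z\rangle\ge-\rho\|a\|_2/(2K)\}$ lies in an ellipsoid given by an explicit formula. The ratio of its volume to that of the ball is
$$\frac{K+1/2}{K+1}\Big(\frac{K^2-1/4}{K^2-1}\Big)^{(K-1)/2}\le e^{-1/(8K+8)}.$$

**Fact 3 (semi-algebraic Ramsey theorem [APPRS05]; see [CFPSS14] for this ordered form).** For all $d$ and $s$ there is $c=c(d,s)>0$ with the following property. Let $y_1,\dots,y_n\in\mathbb R^d$. Let a relation on pairs $j<i$ be defined by a Boolean combination of at most $s$ polynomial inequalities in $(y_j,y_i)$, each of degree at most $s$. Then there is a set of at least $n^c$ indices on which the relation holds for every pair or for no pair.
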